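# THE SHARP INEXACTNESS EXPONENT OF NEWTON'S METHOD FOR GENERALIZED EQUATIONS UNDER HÖLDER METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Newton subproblems for $0\in f(x)+F(x)$ can be solved when $f+F$ is Hölder metrically regular of order $p\in(0,1)$ at a solution $\bar x$ and $Df$ is Hölder calm at $\bar x$ of order $q>0$. In Banach spaces, the subproblem at a point $u$ near $\bar x$ can be solved up to a residual $O(\|u-\bar x\|^\sigma)$, where $\sigma=\max\{1+q,\ q/(1-p)\}$. Our main result is that this exponent is optimal for all such $p$ and $q$. We construct a variational inequality in Hilbert space whose solution mapping is single-valued and Hölder continuous of order $p$ near zero, yet no subproblem with $0<\|u-\bar x\|\le1$ admits a residual below $c\|u-\bar x\|^\sigma$. The exact Newton method therefore cannot take a step from any of these points. The same breakdown occurs, with $f$ of class $C^\infty$, for every modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. If $p(1+q)>1$ and general set-valued mappings $F$ are allowed, the exponent is optimal already in the plane.

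*2020 Mathematics Subject Classification.* Primary: 49J53, 65J15; Secondary: 47J20, 47H10.

*Key words and phrases.* Generalized equation, inexact Newton method, executability, Hölder metric regularity, variational inequality, approximate fixed point.

## 1. Introduction

This paper concerns the generalized equation
$$0\in f(x)+F(x).\tag{1}$$
Here $X$ and $Y$ are Banach spaces, $f:X\to Y$ is continuously Fréchet differentiable near a solution $\bar x$, and $F:X\rightrightarrows Y$ is set-valued. The basic instance is a variational inequality, in which $F=N_C$ is the normal cone mapping of a closed convex set $C$. Put
$$G_u(x):=f(u)+Df(u)(x-u)+F(x).$$
The Josephy–Newton method asks for $x_{k+1}$ with $0\in G_{x_k}(x_{k+1})$. Its inexact form, introduced by Dontchev and Rockafellar [8] as an extension of [5], is
$$G_{x_k}(x_{k+1})\cap R_k(x_k,x_{k+1})\neq\emptyset,\qquad k=0,1,\dots,\tag{2}$$
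where $R_k:X\times X\rightrightarrows Y$ describes the admissible residuals.

A local analysis of (2) has to show that the iterates exist and that they converge. Robinson's strong regularity [17] gives both, by Josephy's theorem [12]. Metric regularity still gives the existence of a convergent sequence, even with $R_k\equiv\{0\}$; see [6, 8]. Strong metric subregularity controls the sequences that stay near $\bar x$, but does not guarantee that there are any; see [2] and [10, Example 5.13].

The convergence half of this theory has been extended to Hölder conditions [3, 15, 16]. Ouyang and Li [16, Theorem 3.2] assume that $f+F$ is Hölder strongly subregular of order $p$, that $Df$ is calm of order $q$, and that $p(1+q)\ge1$. They allow residuals of size $O(\|x_k-\bar x\|^{1+q})$. Under a calmness condition on $R_k$ and a smallness condition on the constants, they prove that every sequence satisfying (2) and remaining near $\bar x$ converges with order $p(1+q)$. They also point out that their hypotheses do not make the method executable.

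Their theorem restricts the inexactness only from above. By analogy with the case $p=1$, one might expect to complete it by assuming Hölder metric regularity, or Hölder strong regularity, and then taking $R_k\equiv\{0\}$. The Hölder Lyusternik–Graves theorem of Cuong [4, Theorem 4.1], which refines a result of He and Ng [11], does not settle this. It requires a perturbation $h$ with $\|h(x)-h(x')\|^p\le\mu\|x-x'\|$, and for $p<1$ such a mapping is constant on balls. Wang and Hu [19] obtain existence for perturbed inclusions under upper Hölder conditions, but in finite dimensions and with convex solution sets. Lee and Wright [14] prove superlinear convergence under Hölderian error bounds for proximal Newton-like methods, whereas we keep the linearization $G_u$ unchanged.

We show that this expectation fails, and we find exactly how far the inexactness can be reduced. Define the *least residual* at $u$ and the exponent $\sigma$ by
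$$\rho(u):=\inf_{x\in X}d(0,G_u(x)),\qquad \sigma:=\max\Big\{1+q,\ \frac q{1-p}\Big\},\tag{3}$$
where $p\in(0,1)$ and $q>0$. Then $\sigma>1+q$ exactly when $p(1+q)>1$. For $Df$ calm of order $q$, we prove the following.

- Hölder metric regularity of order $p$ implies $\rho(u)=O(\|u-\bar x\|^\sigma)$. If $p(1+q)>1$, then (2) is executable with a tolerance of this size and produces a sequence of order $p(1+q)$ (Theorem 3.1).
- There is a variational inequality in Hilbert space, Hölder strongly regular of order $p$, with $\rho(u)\ge c\|u-\bar x\|^\sigma$ for *every* $u$ near $\bar x$. Moreover, the Lipschitz modulus in Josephy's theorem cannot be replaced, in Hilbert space, by any modulus $\omega$ with $\omega(t)/t\to\infty$ (Theorem 3.3).
- If $p(1+q)>1$, the lower bound holds along a sequence of points for a Hölder metrically regular and strongly subregular inclusion in the plane. For integer $q$ this happens, with polynomial $f$, in every Banach space of dimension at least two (Theorem 3.5).

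To our knowledge, the exponent $q/(1-p)$ for this problem and the lower bounds are new. The upper bound comes from stopping the classical Lyusternik–Graves iteration early. The topological ingredients of the lower bounds are a theorem of Benyamini and Sternfeld [1] and an idea of Strother [18].

Section 2 recalls the regularity notions and builds two auxiliary problems that have no approximate solutions. Section 3 proves the matching bounds and then treats finite-dimensional problems and minimization problems, where more can be said.

## 2. Hölder regularity and problems without approximate solutions

All spaces are real. We write $B_X$ for the closed unit ball of $X$ and $B(x,\delta)$ for an open ball, and we set $d(x,\emptyset)=+\infty$. For a closed convex set $C$ in a Hilbert space,
$$N_C(x)=\{n:\langle n,x'-x\rangle\le0\ \text{ for all }x'\in C\}$$
if $x\in C$, and $N_C(x)=\emptyset$ otherwise. A set-valued mapping is *closed* if its graph is closed.

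**Definition 2.1.** Let $H:X\rightrightarrows Y$, $0\in H(\bar x)$, $p\in(0,1]$ and $\kappa>0$. With order $p$ and constant $\kappa$, the mapping $H$ is

(i) *Hölder strongly subregular* at $(\bar x,0)$ if $\|x-\bar x\|\le\kappa\, d(0,H(x))^p$ for all $x$ near $\bar x$;

(ii) *Hölder metrically regular* at $(\bar x,0)$ if there is $\delta>0$ such that
$$d(x,H^{-1}(y))\le\kappa\, d(y,H(x))^p\qquad\forall x\in B(\bar x,\delta),\ y\in B(0,\delta);\tag{4}$$

(iii) *Hölder strongly regular* at $(\bar x,0)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $0$ such that $H^{-1}(y)\cap U$ is a single point $S(y)$ for each $y\in V$, and $\|S(y)-S(y')\|\le\kappa\|y-y'\|^p$ on $V$.

The following standard fact (compare [7] for $p=1$) shows in particular that (iii) implies (i) and (ii).

**Proposition 2.2.** *Let $0\in H(\bar x)$. Suppose that, for some neighborhoods $U$ of $\bar x$ and $V$ of $0$,*
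$$H^{-1}(y')\cap U\subset H^{-1}(y)+\kappa\|y-y'\|^pB_X\qquad\forall y,y'\in V.$$
*Then $H$ satisfies Definition 2.1(ii). If also $H^{-1}(0)\cap U=\{\bar x\}$, then $H$ satisfies Definition 2.1(i).*

*Proof.* Take $r>0$ with $B(0,2r)\subset V$. Take $\delta\in(0,r)$ with $B(\bar x,\delta)\subset U$ and $\delta+\kappa\delta^p\le\kappa r^p$. Let $x\in B(\bar x,\delta)$, $y\in B(0,\delta)$ and $y'\in H(x)$. If $y'\in V$, the hypothesis gives $d(x,H^{-1}(y))\le\kappa\|y-y'\|^p$. Otherwise $\|y-y'\|\ge r$, and
$$d(x,H^{-1}(y))\le\delta+d(\bar x,H^{-1}(y))\le\delta+\kappa\delta^p\le\kappa\|y-y'\|^p.$$
This proves (4). If $\bar x$ is isolated in $H^{-1}(0)$, then $d(x,H^{-1}(0))=\|x-\bar x\|$ for $x$ near $\bar x$, which gives the second assertion. $\square$

The derivative $Df$ is *calm at $\bar x$ of order $q$* with constant $\mu>0$ if
$$\|Df(x)-Df(\bar x)\|\le\mu\|x-\bar x\|^q\quad\text{for all $x$ near }\bar x.\tag{5}$$
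Set $\Delta_u(x):=f(x)-f(u)-Df(u)(x-u)$, so that $G_u=f+F-\Delta_u$.

**Lemma 2.3.** *Assume (5), and let $e:=\|u-\bar x\|$ be small. On the ball $\bar x+eB_X$, the mapping $\Delta_u$ is Lipschitz with constant $2\mu e^q$ and is bounded in norm by $4\mu e^{1+q}$.*

*Proof.* On this ball $\|D\Delta_u(x)\|=\|Df(x)-Df(u)\|\le2\mu e^q$. The ball has diameter $2e$ and contains $u$, where $\Delta_u$ vanishes. $\square$

We use the following theorem of Benyamini and Sternfeld [1].

> **(BS)** If $X$ is an infinite-dimensional normed space, there is a Lipschitz mapping $T:B_X\to B_X$ with $\inf_{w\in B_X}\|w-Tw\|>0$.

Frasca and Villani [9] showed that an affine variational inequality on a Hilbert ball can have no solution. We need one that has no approximate solutions either. We obtain it by encoding the nonlinear mapping $T$ in the constraint set.

**Lemma 2.4.** *There exist a separable Hilbert space $Z$, a closed convex set $K$ with $0\in K\subset B_Z$, and a continuous affine mapping $A:Z\to Z$ such that*
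$$d(0,A(z)+N_K(z))\ge1\qquad\forall z\in K.\tag{6}$$

*Proof.* Let $W=B_{\ell^2}$. By (BS), there is $T:W\to W$ with a Lipschitz constant $L>0$ and with $\|w-Tw\|\ge\eta>0$ on $W$. In $Z=\ell^2\times\ell^2\times\mathbb R$ put
$$\Gamma(w)=(w,Tw,\|w\|^2),\qquad K'=\overline{\operatorname{co}}\,\Gamma(W),\qquad A'(a,b,c)=(-2b,0,1).$$
The diameter of $K'$ is at most $3$. For fixed $w\in W$, the inequality
$$\|b-Tw\|^2\le L^2\big(c-2\langle a,w\rangle+\|w\|^2\big)\tag{7}$$
defines a closed convex set of triples $(a,b,c)$. This set contains $\Gamma(W)$ because $T$ is $L$-Lipschitz. Hence (7) holds on $K'$.

Let $z=(a,b,c)\in K'$ and $n\in N_{K'}(z)$. Then $b\in W$ and $\langle n,z-\Gamma(b)\rangle\ge0$. Using (7) with $w=b$, we get
$$\langle A'(z)+n,\ z-\Gamma(b)\rangle\ge c-2\langle a,b\rangle+\|b\|^2\ge\frac{\|b-Tb\|^2}{L^2}\ge\frac{\eta^2}{L^2}.$$
Thus $\|A'(z)+n\|\ge\eta^2/(3L^2)$. It remains to take $K=(K'-\Gamma(0))/3$ and $A(z)=3L^2\eta^{-2}A'(\Gamma(0)+3z)$. $\square$

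In finite dimensions (BS) is false, but it has a set-valued substitute. The planar mapping in the next proof is a Lipschitz variant of Strother's continuous set-valued mapping of a disc without fixed points [18].

**Lemma 2.5.** *Let $X$ be a Banach space with $\dim X\ge2$. There exist $L\ge1$, $\eta\in(0,1]$ and $\Phi:X\rightrightarrows X$, with nonempty compact values contained in $B_X$, such that*
$$\Phi(w')\subset\Phi(w)+L\|w-w'\|B_X,\qquad d(w,\Phi(w))\ge\eta\qquad\forall w,w'\in X,\tag{8}$$
*and $\Phi(w)=\{0\}$ for $\|w\|\ge3$. If $\dim X=\infty$, then $\Phi$ can be taken single-valued.*

*Proof.* It suffices to find a mapping $\Phi_0$ with all these properties except vanishing for $\|w\|\ge3$. Indeed, $\Phi(w)=\min\{1,(3-\|w\|)_+\}\Phi_0(w)$ is then Lipschitz, equals $\Phi_0(w)$ for $\|w\|\le2$, and satisfies $d(w,\Phi(w))\ge1$ for $\|w\|\ge2$.

If $\dim X=\infty$, take $T$ from (BS), with displacement at least $\eta_0>0$. Let $\Phi_0=T\circ P$, where $P$ is the radial retraction onto $B_X$. This mapping is Lipschitz and agrees with $T$ on $B_X$. For $\|w\|>1$,
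$$\|w-\Phi_0(w)\|\ge\max\{\|w\|-1,\ \eta_0-(\|w\|-1)\}\ge\eta_0/2.$$

If $\dim X<\infty$, let $P$ be a linear projection onto a two-dimensional subspace. Give this plane a Euclidean norm $|\cdot|\ge\|\cdot\|$, with angles $\angle\in[0,\pi]$. For $w$ in the plane define
$$m(w)=\min\{1,(|w|-\tfrac14)_+\},\qquad \Psi(w)=\{v:|v|=1,\ \angle(v,w)\ge m(w)\},$$
where $\Psi(w)$ is the whole circle for $|w|\le1/4$. If $|w|\le3/4$, the Euclidean distance from $w$ to $\Psi(w)$ is at least $1/4$. Otherwise $m(w)\ge1/2$, and this distance is at least $\sin(1/2)>1/4$.

Now let $v\in\Psi(w')$. Its Euclidean distance to $\Psi(w)$ is zero if $|w|\le1/4$, and is at most $m(w)\le|w-w'|$ if $|w'|\le1/4$. In the remaining case it is at most
$$(m(w)-\angle(v,w))_+\le|m(w)-m(w')|+\angle(w,w')\le(1+4\pi)|w-w'|.$$
Since $\|Pw-v\|\le\|P\|\,\|w-v\|$ for $v$ in the plane, the mapping $\Phi_0=\Psi\circ P$ has the required properties. $\square$

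## 3. Executability of the inexact Newton method under Hölder metric regularity

Throughout this section $p\in(0,1)$ and $q>0$, and $\rho$ and $\sigma$ are given by (3). We begin with the amount of inexactness that always suffices.

**Theorem 3.1.** *Let $f+F$ be Hölder metrically regular at $(\bar x,0)$ of order $p$ with constant $\kappa$, and assume (5). Then $\rho(u)=O(\|u-\bar x\|^\sigma)$ as $u\to\bar x$.*

*Suppose moreover that $p(1+q)>1$, and put $\gamma=(8\kappa\mu)^{1/(1-p)}$. Then there is $c>0$ such that for every $u$ near $\bar x$ some $x\in X$ satisfies*
$$G_u(x)\cap\gamma\|u-\bar x\|^\sigma B_Y\ne\emptyset,\qquad\|x-\bar x\|\le c\|u-\bar x\|^{p(1+q)}\le\tfrac12\|u-\bar x\|.\tag{9}$$
*Hence, from every $x_0$ near $\bar x$, method (2) with $R_k(u,x)=\gamma\|u-\bar x\|^\sigma B_Y$ generates at least one infinite sequence that converges to $\bar x$ with order $p(1+q)$.*

*Proof.* Write $H=f+F$ and $e=\|u-\bar x\|$. If $p(1+q)\le1$, then $\sigma=1+q$. The claim then follows from $-\Delta_u(\bar x)\in G_u(\bar x)$ and Lemma 2.3.

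Let $p(1+q)>1$. For $e=0$ take $x=\bar x$. Otherwise put $c=2\kappa(4\mu)^p/(1-2^{-p})$ and $r_*=\gamma e^\sigma$, so that $r_*^{1-p}=8\kappa\mu e^q$. With $\delta$ from (4), let $e$ be so small that Lemma 2.3 applies and
$$e<\delta,\qquad 4\mu e^{1+q}<\delta,\qquad ce^{p(1+q)}\le e/2.$$

We construct pairs $(\xi_j,y_j)$ in the graph of $H$, starting from $(\xi_0,y_0)=(\bar x,0)$. Put $r_j=\|y_j-\Delta_u(\xi_j)\|$; then $r_0\le4\mu e^{1+q}$. Suppose that $\|\xi_j-\bar x\|\le e$, that $r_l\le2^{-l}r_0$ for $l\le j$, and that $r_j>r_*$. Set $y_{j+1}=\Delta_u(\xi_j)$. Since $d(y_{j+1},H(\xi_j))\le r_j$, inequality (4) provides $\xi_{j+1}\in H^{-1}(y_{j+1})$ with $\|\xi_{j+1}-\xi_j\|\le2\kappa r_j^p$. Consequently
$$\|\xi_{j+1}-\bar x\|\le2\kappa\sum_{l\le j}r_l^p\le ce^{p(1+q)}\le e/2.$$
By Lemma 2.3,
$$r_{j+1}=\|\Delta_u(\xi_j)-\Delta_u(\xi_{j+1})\|\le4\kappa\mu e^qr_j^p=\tfrac12r_*^{1-p}r_j^p\le\tfrac12r_j.$$
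After finitely many steps $r_j\le r_*$. As $y_j-\Delta_u(\xi_j)\in G_u(\xi_j)$, the point $x=\xi_j$ satisfies (9). Iterating (9) gives the last assertion. $\square$

The point $x$ in (9) satisfies $\|x-u\|\ge\|u-\bar x\|/2$. The last assertion therefore also holds for $R_k(u,x)=2^\sigma\gamma\|x-u\|^\sigma B_Y$, which does not involve $\bar x$.

Under strong subregularity alone, the exponent $1+q$ cannot be increased. To see this, take $f(x)=|x|^{1+q}$ on $\mathbb R$ and let $F$ have graph $\{(0,0)\}$. Then $\rho(u)=q|u|^{1+q}$.

The next lemma contains the main construction. It uses one small copy of the problem in Lemma 2.4 for each dyadic shell around the solution. On that shell, the corresponding block of $f$ is exactly affine, so the linearization carries the unsolvable problem into the subproblem. A curved constraint keeps the original variational inequality well posed.

**Lemma 3.2.** *For every $q>0$ there are $\mu\ge1$ and $\varepsilon\in(0,1)$ with the following property. Let positive sequences $(\lambda_i)_{i\ge0}$ and $(d_i)_{i\ge0}$ satisfy*
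$$\lambda_{i+1}\le\lambda_i\le2^{-iq},\qquad d_{i+1}\le d_i/2,\qquad d_i^q\le\varepsilon\lambda_{i+1},\tag{10}$$
*and put $r_i=\lambda_id_i$. Then there are a separable Hilbert space $X$, a closed convex set $C\subset X$ and a $C^1$ mapping $f:X\to X$ with these properties.*

(a) *$\|Df(x)-Df(0)\|\le\mu\|x\|^q$ for all $x$. If $2^{ik}\lambda_i\to0$ as $i\to\infty$ for every $k$, then $f$ is of class $C^\infty$.*

(b) *For $\|y\|\le1/2$, the inclusion $y\in f(x)+N_C(x)$ has exactly one solution $S(y)$. Moreover $S(0)=0$, and for every $i\ge0$*
$$\|S(y)-S(y')\|\le\frac{10}{\lambda_{i+1}}\|y-y'\|\quad\text{whenever }\|y-y'\|\ge r_{i+1}.$$

(c) *For $F=N_C$, we have $\rho(u)\ge r_i/2$ whenever $i\ge1$ and $2^{-i}\le\|u\|\le2^{1-i}$.*

*Proof.* Take $Z,K,A$ from Lemma 2.4, and write $A(z)=z+Qz+b$ with $Q$ bounded and linear. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $(1/2,4)$. Let $E$ be the Hilbert space of square-summable sequences $z=(z_i)_{i\ge0}$ in $Z$. Let $X=E\times\mathbb R$, with points $x=(z,s)$.

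*Construction and proof of (a).* Define $g=(g_i)_{i\ge0}:X\to E$ by
$$g_i(x)=\lambda_i\,\chi(2^i\|x\|)\,(Qz_i+d_ib).$$
Then $g_i(x)=2^{-i}\lambda_i\hat g_i(2^ix)$, where $\hat g_i(x)=\chi(\|x\|)(Qz_i+2^id_ib)$. For any $\varepsilon<1$, condition (10) implies $2^id_i\le1$. So there are constants $c_k$, depending only on $k,\chi,Q,b$, such that
$$\|D^kg_i(x)\|\le c_k\lambda_i2^{i(k-1)},\qquad k=0,1,\dots.\tag{11}$$

All these derivatives vanish unless $1/2<2^i\|x\|<4$, and for a given $x$ this holds for at most three indices $i$. Thus $g$ is $C^\infty$ away from $0$, and
$$\|g(x)\|\le3c_0(2\|x\|)^{1+q},\qquad\|Dg(x)\|\le\mu\|x\|^q,\qquad\mu:=\max\{1,\ 3c_12^q\}.$$
In particular, $g$ is $C^1$ with $g(0)=0$ and $Dg(0)=0$. If $2^{ik}\lambda_i\to0$ for every $k$, then (11) gives $D^kg(x)=o(\|x\|)$ for every $k$, so $g$ is $C^\infty$ on $X$.

Put
$$M=2^{q+2}\mu,\qquad\varepsilon=\frac1{6\cdot4^qM},\qquad\psi(z)=\frac M{2+q}\|z\|^{2+q},\qquad\Lambda z=(\lambda_iz_i)_{i\ge0},$$
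and define
$$C_0=\{z:z_i\in d_iK\ \text{for all }i\},\qquad C=\{(z,s):z\in C_0,\ s\ge\psi(z)\},$$
$$f(z,s)=(\Lambda z+g(z,s),\ 1).$$
Property (a) follows from the estimates for $g$.

For $z\in C_0$ we have $\|z\|\le2d_0\le2$ and $M\|z\|^q\le2^qM\varepsilon\le1/6$. Since $\nabla\psi(z)=M\|z\|^qz$, it follows that
$$\|\nabla\psi(z)\|\le1,\qquad\psi(z)\le\|z\|\qquad\forall z\in C_0.\tag{12}$$
The set $C_0\times\mathbb R$ meets the interior of the epigraph of $\psi$. Hence, for $(z,s)\in C$,
$$N_C(z,s)=\{(n+\nu\nabla\psi(z),-\nu):\ n\in N_{C_0}(z),\ \nu\ge0,\ \nu(s-\psi(z))=0\}.\tag{13}$$

*Proof of (b).* Let $y=(v,\zeta)$ with $\|y\|\le1/2$, and put $\nu=1-\zeta\ge1/2$. By (13), the point $(z,s)$ solves $y\in f(x)+N_C(x)$ if and only if $s=\psi(z)$ and
$$v\in\Lambda z+\tilde g_\nu(z)+N_{C_0}(z),\qquad\tilde g_\nu(z):=g(z,\psi(z))+\nu\nabla\psi(z).\tag{14}$$
By (12), at each $z\in C_0$ the derivative of $g(z,\psi(z))$ has norm at most $2\mu(2\|z\|)^q=\frac M2\|z\|^q$. On the other hand, $\langle\nabla^2\psi(z)h,h\rangle\ge M\|z\|^q\|h\|^2$. Therefore $\tilde g_\nu$ is monotone on $C_0$.

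A variational inequality with a continuous monotone operator on a nonempty bounded closed convex subset of a Hilbert space has a solution [13, Chapter III]. So (14) is solvable. For $y=0$, the point $z=0$ is a solution.

Let $(z,s)$ and $(z',s')$ be solutions for $y$ and $y'$. Put $h=z-z'$ and $t=\|y-y'\|$. Subtract the two inclusions (14) and pair with $h$. The monotonicity of $\tilde g_\nu$ and $N_{C_0}$, together with (12), gives
$$\sum_j\lambda_j\|h_j\|^2\le\langle v-v'-(\nu-\nu')\nabla\psi(z'),\ h\rangle\le2t\|h\|.$$
Use this bound for the indices $j\le i$, and $\|h_j\|\le2d_j$ for $j>i$. We obtain
$$\|h\|^2\le\frac{2t}{\lambda_i}\|h\|+9d_{i+1}^2,\qquad\text{hence}\qquad\|h\|\le\frac{2t}{\lambda_i}+3d_{i+1}.$$
Since $|s-s'|\le\|h\|$ by (12), for every $i\ge0$ we have
$$\|(z,s)-(z',s')\|\le\frac{4t}{\lambda_i}+6d_{i+1}.$$
For $t=0$, letting $i\to\infty$ proves uniqueness. For $t\ge r_{i+1}$, the right side is at most $10t/\lambda_{i+1}$.

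*Proof of (c).* Let $i\ge1$ and $2^{-i}\le\|u\|\le2^{1-i}$. Suppose that $y=(v,\zeta)\in G_u(z,s)$ for some $(z,s)\in C$, with $\|y\|\le r_i/2$. The multiplier in (13) is $\nu=1-\zeta\le3/2$. Put $m=\nu M\|z\|^q\ge0$.

For $j\le i-2$, both $g_j(u)$ and $Dg_j(u)$ vanish. Also $\chi=1$ and $\chi'=0$ at $2^i\|u\|$. Hence there are $n_j\in N_K(z_j/d_j)$ with
$$v_j=(\lambda_j+m)z_j+n_j\quad(j\le i-2),\qquad v_i=r_iA(z_i/d_i)+mz_i+n_i.\tag{15}$$

We claim that $m\le\lambda_i/4$. If $\|z\|\le4d_{i-1}$, then (10) gives $m\le\frac32M4^q\varepsilon\lambda_i=\lambda_i/4$. Suppose instead that $\|z\|>4d_{i-1}$. The tail $(z_j)_{j\ge i-1}$ has norm at most $2d_{i-1}$, so the head $z^-=(z_j)_{j\le i-2}$ has norm greater than $2d_{i-1}\ge4d_i$. Since $0\in K$, we have $\langle n_j,z_j\rangle\ge0$, and (15) yields $m\|z_j\|\le\|v_j\|$ for $j\le i-2$. Thus $4d_im\le m\|z^-\|\le\|v\|\le\lambda_id_i/2$, which proves the claim.

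Now (6), (15) and $\|z_i\|\le d_i$ give
$$r_i\le\|r_iA(z_i/d_i)+n_i\|=\|v_i-mz_i\|\le\frac{r_i}2+\frac{r_i}4,$$
a contradiction. $\square$

**Theorem 3.3.** (i) *Let $p\in(0,1)$, $q>0$ and $\kappa>0$. There are a separable Hilbert space $X$, a closed convex set $C\subset X$, a $C^1$ mapping $f:X\to X$ and $c>0$ such that:*

- *$Df$ is calm at $0$ of order $q$, with a constant depending only on $q$;*
- *$S=(f+N_C)^{-1}$ is single-valued on $\frac12B_X$, with $S(0)=0$ and $\|S(y)-S(y')\|\le\kappa\|y-y'\|^p$ for $y,y'$ near $0$;*
- *for all $u\in B_X$ and all $x\in X$,*
$$d\big(0,\ f(u)+Df(u)(x-u)+N_C(x)\big)\ge c\|u\|^\sigma.\tag{16}$$

(ii) *Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a separable Hilbert space $X$, a closed convex set $C\subset X$ and a $C^\infty$ mapping $f:X\to X$ such that:*

- *$S=(f+N_C)^{-1}$ is single-valued on $\frac12B_X$, with $S(0)=0$ and $\|S(y)-S(y')\|\le\omega(\|y-y'\|)$ for distinct $y,y'$ near $0$;*
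- *for $F=N_C$, we have $\rho(u)>0$ whenever $0<\|u\|\le1$.*

*Proof.* (i) Apply Lemma 3.2 with $\lambda_i=2^{-iq}$ and $d_i=a2^{-i(\sigma-q)}$, where $a\in(0,1)$ satisfies
$$a^q\le2^{-q}\varepsilon,\qquad10\cdot2^qa^{q/\sigma}\le\kappa.$$
Since $\sigma-q\ge1$, condition (10) holds. We have $r_i=a2^{-i\sigma}$.

If $0<t=\|y-y'\|<a$, choose $i\ge0$ with $r_{i+1}\le t<r_i$. Then $2^i<(a/t)^{1/\sigma}$. Since $1-q/\sigma\ge p$, property (b) gives
$$\|S(y)-S(y')\|\le10\cdot2^{(i+1)q}t\le10\cdot2^qa^{q/\sigma}t^{1-q/\sigma}\le\kappa t^p.$$
If $i\ge1$ and $2^{-i}\le\|u\|\le2^{1-i}$, property (c) gives $\rho(u)\ge a2^{-i\sigma-1}\ge a2^{-\sigma-1}\|u\|^\sigma$. This proves (16).

(ii) Apply Lemma 3.2 with $q=1$ and $\lambda_i=2^{-i^2}$. Choose the numbers $d_i$ successively, so small that (10) holds and
$$\omega(t)\ge10t/\lambda_{i+1}\quad\text{for }0<t<r_i.$$
By (a), $f$ is of class $C^\infty$. Every $t\in(0,r_0)$ lies in some interval $[r_{i+1},r_i)$, so (b) gives the modulus $\omega$. Finally, (c) gives $\rho(u)>0$ for $0<\|u\|\le1$. $\square$

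By Proposition 2.2, the mapping $f+N_C$ in part (i) has all three properties of Definition 2.1. So the exponent in Theorem 3.1 is optimal for all $p$ and $q$. In this example, method (2) with $R_k(u,x)=\gamma\|u\|^\beta B_X$, where $\beta>\sigma$ and $\gamma\ge0$, cannot take a step from any nonzero point sufficiently close to the solution.

When $p(1+q)\ge1$ and $\kappa$ is small, the example satisfies all the hypotheses of [16, Theorem 3.2] with $R_k\equiv\{0\}$. Yet the only Newton sequence starting in $B_X$ is the constant sequence at the solution. When $p(1+q)=1$, the exponent $1+q$ that this theorem allows for the residuals cannot be increased at all. Part (ii) shows that the existence assertion of Josephy's theorem fails even for the modulus $\omega(t)=t\log(2/t)$.

**Remark 3.4.** (i) For $q\le1$, the derivative in Theorem 3.3(i) is Hölder continuous of order $q$ on all of $X$. Indeed, (11) gives $\|D^2g(x)\|\le\text{const}\cdot\|x\|^{q-1}$ for $x\neq0$. Use this bound when $\|x-x'\|\le\|x\|/2$, and the bound $\|Dg(x)\|\le\mu\|x\|^q$ otherwise.

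(ii) Monotonicity of $f+F$ does not remove the obstruction. On the space $E$, take $f(z)=\Lambda z+g(z,0)$ and $F=\nabla\psi+N_{C_0}$. Since $M\ge\mu$, the continuous mapping $f+\nabla\psi$ is monotone on $E$. Hence both $F$ and $f+F$ are maximal monotone. The proofs of (b) and (c) apply with $\nu=1$ and without the variable $s$, so Theorem 3.3 holds with this $F$ in place of $N_C$.

The next theorem allows a general set-valued $F$ and asks for the lower bound only along a sequence of points. In return, $f$ is elementary and the space can be the plane.

**Theorem 3.5.** *Let $p(1+q)>1$, and let $X=Y$ be a Banach space with $\dim X\ge2$. Fix $a\in X$ and $\ell\in X^*$ with $\|a\|=\|\ell\|=\ell(a)=1$. Suppose that either $q$ is an integer and $f(x)=\ell(x)^qx$, or $X$ is a Hilbert space and $f(x)=\|x\|^qx$. Then there are a closed mapping $F:X\rightrightarrows X$ and $c>0$ such that $f+F$ is Hölder metrically regular and Hölder strongly subregular of order $p$ at $(0,0)$, while $u_i=2^{-i}a$ satisfies*
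$$\rho(u_i)\ge c\|u_i\|^\sigma\quad\text{for all large }i.$$
*If $\dim X=\infty$, then $f+F$ can be taken Hölder strongly regular of order $p$.*

*Proof.* In both cases $\|f(x)\|\le\|x\|^{1+q}$ and $\|Df(x)\|\le(1+q)\|x\|^q$. The operator $Jx=x+q\ell(x)a$ is invertible, with $\|J\|\le1+q$ and $\|J^{-1}\|\le2$. Put
$$\tau_i=2^{-i},\qquad b_i=q\tau_i^{1+q}a,\qquad r_i=\tau_i^\sigma,\qquad d_i=r_i^p.$$
Since $\sigma=q/(1-p)>1+q$, we have $r_i=\tau_i^qd_i$ and $d_i/\tau_i\to0$. A direct computation gives
$$f(u_i)+Df(u_i)(x-u_i)=\tau_i^qJx-b_i.$$
Take $\Phi,L,\eta$ from Lemma 2.5, and choose $i_0$ such that
$$(6+4q)r_i<\|b_i\|/4,\qquad(d_i/\tau_i)^q<\eta/4\qquad\forall i\ge i_0.\tag{17}$$

For $i\ge i_0$ define
$$S_i(y)=d_i\,\Phi\big(J^{-1}(b_i-y)/r_i\big).$$
This mapping equals $\{0\}$ outside the ball $V_i=b_i+3(1+q)r_iB_X$. By (17) and $\|b_{i+1}\|\le\|b_i\|/2$, these balls are pairwise disjoint and do not contain $0$. Thus the sum $S=\sum_{i\ge i_0}S_i$ has at most one term different from $\{0\}$ at each point, and $S(0)=\{0\}$.

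Let $t=\|y-y'\|$. By (8), the Hausdorff distance between $S_i(y)$ and $S_i(y')$ is at most
$$2Ld_i\min\{1,t/r_i\}\le2Ld_i(t/r_i)^p=2Lt^p.$$
At most two terms contribute to $S(y)$ and $S(y')$, so $S(y')\subset S(y)+4Lt^pB_X$. As $S$ has compact values, it is closed. Put $F=S^{-1}-f$. The regularity assertions follow from Proposition 2.2 and, when $\dim X=\infty$, from the single-valuedness of $\Phi$.

Suppose that $i\ge i_0$ and $v\in G_{u_i}(x)$ with $\|v\|\le\eta r_i/4$. Then $x\in S(y)$ for
$$y=b_i-\tau_i^qJx+f(x)+v.$$
Assume first that $y\in V_j$ for some $j\ne i$, and let $k=\min\{i,j\}$. Then $\|x\|\le d_j\le d_k\le\tau_k$, and
$$\tfrac12\|b_k\|\le\|b_i-b_j\|\le\|b_i-y\|+\|y-b_j\|\le(3+q)r_k+3(1+q)r_k.$$
This contradicts (17). Hence $x\in S_i(y)$. In other words, $x/d_i\in\Phi(w)$ for
$$w=x/d_i-J^{-1}(f(x)+v)/r_i.$$
Since $\|x\|\le d_i$, relations (8) and (17) give
$$\eta\le\|w-x/d_i\|\le2(d_i/\tau_i)^q+\eta/2<\eta,$$
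a contradiction. Therefore $\rho(u_i)\ge\eta r_i/4$. $\square$

We finally record, by standard arguments, three situations in which no positive lower bound on $\rho$ is possible.

**Proposition 3.6.** *Assume (5) and $p(1+q)>1$. The inclusion $0\in G_u(x)$ has a solution for every $u$ near $\bar x$ in each of these cases:*

(i) *$\dim X<\infty$, and $f+F$ is Hölder strongly regular of order $p$ at $(\bar x,0)$;*

(ii) *$X=\mathbb R$, $F$ is closed, and $f+F$ is Hölder metrically regular and Hölder strongly subregular of order $p$ at $(\bar x,0)$.*

*The weaker conclusion $\rho(u)=0$ holds for every $u$ near $\bar x$ in this case:*

(iii) *$Y=X^*$, $f=D\varphi$ and $F=\partial\psi$, where $\varphi$ is $C^2$ and $\psi$ is convex, lower semicontinuous and finite at $\bar x$; and for some $\alpha>0$ and all $x$ near $\bar x$,*
$$(\varphi+\psi)(x)\ge(\varphi+\psi)(\bar x)+\alpha\|x-\bar x\|^{1+1/p}.$$

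*Proof.* Write $H=f+F$ and $e=\|u-\bar x\|$. We may assume $e>0$.

In cases (i) and (ii), $H^{-1}$ has a continuous selection $S$ near $0$ with $\|S(y)-\bar x\|\le\kappa\|y\|^p$. In case (i) this holds by definition. In case (ii), fix a small $r>0$ and put
$$S(y)=\max\big(H^{-1}(y)\cap[\bar x-r,\bar x+r]\big).$$
For small $y$ this set is compact, and it is nonempty by (4). Strong subregularity gives $|S(y)-\bar x|\le\kappa\|y\|^p$. Then (4) gives $S(y')\ge S(y)-2\kappa\|y-y'\|^p$ for all small $y,y'$, so $S$ is continuous.

By Lemma 2.3, $S\circ\Delta_u$ maps $\bar x+eB_X$ into $\bar x+\kappa(4\mu)^pe^{p(1+q)}B_X$, and hence into itself when $e$ is small. Brouwer's theorem yields a fixed point $x$, and it satisfies $0\in G_u(x)$.

In case (iii), put
$$m_u(x)=\langle f(u),x-u\rangle+\tfrac12\langle Df(u)(x-u),x-u\rangle+\psi(x).$$
The difference between $\varphi$ and the quadratic part of $m_u$ has derivative $\Delta_u$. So Lemma 2.3 gives, on $\bar x+eB_X$,
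$$m_u(x)-m_u(\bar x)\ge\alpha\|x-\bar x\|^{1+1/p}-4\mu e^{1+q}\|x-\bar x\|.$$
Thus $m_u$ is bounded below on this ball. For small $e$, every point of the ball with $m_u(x)\le m_u(\bar x)$ satisfies $\|x-\bar x\|\le(4\mu/\alpha)^pe^{p(1+q)}<e$. Given $\epsilon>0$, Ekeland's variational principle provides such a point $x$ that minimizes $m_u+\epsilon\|\cdot-x\|$ over the ball. As $x$ is interior, the optimality condition gives $d(0,G_u(x))\le\epsilon$. $\square$

Take $Y=X\ne\{0\}$, closed mappings $F$, and an integer $q$ with $p(1+q)>1$. Theorem 3.5 and Proposition 3.6 then give two dichotomies for problems satisfying (5). Hölder strong regularity guarantees an exact Newton step from all nearby points if and only if $\dim X<\infty$. Hölder metric regularity together with strong subregularity does so if and only if $\dim X=1$.

In case (iii), every positive tolerance permits a step. Our last example shows that tolerance zero may not.

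**Example 3.7.** Let $p(1+q)>1$ and $\theta=1/p-1$, so that $0<\theta<q$. On $X=L^2(0,1)$ take $\psi(x)=\|x\|^{2+\theta}/(2+\theta)$, so that $F(x)=\|x\|^\theta x$. With $\chi$ as in Lemma 3.2, $\lambda_i=8^{-iq}$ and $d_i=\lambda_i^{1/\theta}\le8^{-i}$, put
$$\varphi(x)=\frac12\sum_{i\ge1}\lambda_i\,\chi(8^i\|x\|)\int_0^1\big((t-1)x(t)^2+d_i\,t\,x(t)\big)\,dt,\qquad f=\nabla\varphi.$$
The scaling argument used for (11) shows that $\varphi$ is $C^2$, with $f(0)=0$ and $\|Df(x)\|=O(\|x\|^q)$.

Since $\theta<q$, the function $\varphi+\psi/2$ is convex on a small closed ball $U$ centered at $0$, where its minimum is attained at $0$. So the growth condition in Proposition 3.6(iii) holds. Moreover,
$$\langle(f+F)(x)-(f+F)(x'),\ x-x'\rangle\ge2^{-1-\theta}\|x-x'\|^{2+\theta}\qquad\forall x,x'\in U.$$
For small $y$, the function $\varphi+\psi-\langle y,\cdot\rangle$ attains its minimum over $U$ at an interior point. Hence $f+F$ is Hölder strongly regular of order $p$ at $(0,0)$.

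Now let $i\ge1$ and $8^{-i}\le\|u\|\le2\cdot8^{-i}$. With $x=d_i\xi$, the Newton equation $0=G_u(x)$ reads
$$\big(t-1+\|\xi\|^\theta\big)\,\xi(t)=-t/2\quad\text{for almost every }t\in(0,1).$$
If $\|\xi\|<1$, then $\xi$ has a pole at $1-\|\xi\|^\theta\in(0,1]$ and is not square integrable. If $\|\xi\|\ge1$, then $|\xi(t)|\le1/2$ almost everywhere, which is also impossible. So there is no exact Newton step from any point of these shells, although $\rho(u)=0$ on them for all large $i$.
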